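# Optimal sampling rate for a Neumann boundary control problem with a rough random target

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a box-constrained Neumann boundary control problem with a stochastic parabolic equation can be solved along the realized scenario from $N$ evaluations of a square integrable random target. The domain is a convex polygon or polyhedron, the filtration is general and can be sampled conditionally, and only evaluations of the target are counted. On a sufficiently large ball of targets, the minimal worst-case error for the optimal control has the exact order $N^{-1/4}$. The lower bound holds even if each evaluation returns a whole space-time trajectory, and it is attained by a non-anticipative algorithm that uses point values. For the optimal state, the minimal error lies between $cN^{-1/2}\exp(c(\ln N)^{1/3})$ and $C_\epsilon N^{-1/2+\epsilon}$. Thus the box constraints rule out the Monte Carlo rate, even up to logarithmic factors.

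## 1 Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ be the completion of a standard Borel probability space, and let $\mathbb F=\{\mathcal F_t\}_{t\ge0}$ be a normal filtration on it. Let $\mathcal O\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron with boundary $\Gamma$. Let $W=\sum_n\sqrt{\lambda_n}\beta_n\phi_n$ be a $Q$-Wiener process in $L^2(\Gamma)$, where the $\beta_n$ are independent $\mathbb F$-Brownian motions. We study the problem of Zhou and Li [19]:
$$
\min_{u\in U_{\rm ad}}\mathcal J(u):=\frac12\mathbb E\int_0^T\|y-y_d\|_{L^2(\mathcal O)}^2\,dt+\frac\nu2\mathbb E\int_0^T\|u\|_{L^2(\Gamma)}^2\,dt,\tag{1.1}
$$
subject to
$$
\partial_ty-\Delta y+y=0\ \text{ in }\mathcal O,\qquad \partial_{\boldsymbol n}y=u+\sigma\dot W\ \text{ on }\Gamma,\qquad y(0)=0.\tag{1.2}
$$
Here $0<\nu,T<\infty$, and $U_{\rm ad}$ consists of the progressively measurable controls with $u_*\le u\le u^*$, for given real numbers $u_*<u^*$. The target $y_d$ and the Hilbert–Schmidt valued process $\sigma Q^{1/2}$ are progressively measurable and square integrable.

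Zhou and Li discretized (1.1) by linear finite elements and the backward Euler method. They proved convergence for a general filtration and the rate $O(\tau^{1/4-\epsilon}+h^{1/2-\epsilon})$ for the natural one. Their scheme contains an exact conditional expectation at every step, and they identify the computation of these expectations as a main difficulty. An implementation can evaluate $y_d$ only finitely often. We ask how much accuracy is then possible.

Several implementable methods are known for related problems. Dunst and Prohl [5] used regression; as explained in [19], their algorithms do not apply to a general random target. Benner, Stillfjord and Trautwein [2] treated an unconstrained problem with boundary noise through a Riccati equation. Prohl and Wang [13] developed open-loop and closed-loop methods for deterministic data, and Chaudhary [4] considered control constraints.

The closest results on sampling come from multistage stochastic optimization. In the bounds of Lan and Zhou [11], the exponent grows with the number of stages. Syed and Wang [16] and Şen, Hu and Kuhn [15] reach or approach the Monte Carlo rate for nested expectations of fixed depth. Cetin, Chen and Goldberg [3] and Zhang and Jaillet [18] compute decisions only along the realized scenario, and we adopt this point of view. For the packing problems of [3], the cost per decision is independent of the horizon but superpolynomial in the inverse accuracy. We know of no published result that determines the sampling rate of (1.1), or that gives a lower bound for it beyond the $N^{-1/2}$ of numerical integration.

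We count only evaluations of $y_d$ and take the worst case over a sufficiently large ball of targets. Our main result, Theorem 3.1, is that the minimal error for the control, in the norm used in [19], has the exact order $N^{-1/4}$ for every filtration as above. Consequently, no implementation that spends a bounded number of evaluations per time step can improve the temporal order $1/4$ uniformly on the ball. Theorem 3.2 shows that the state can be computed with order almost $1/2$, but that a loss larger than every power of $\ln N$ is unavoidable. This loss occurs for each fixed choice of $\mathcal O,T,\nu,u_*,u^*$, and it disappears if the constraints are removed.

The upper bounds build on multilevel Monte Carlo [7, 9], randomized levels [14] and the recursive use of levels in multilevel Picard approximations [10]. The lower bounds use the methods of Le Cam and Assouad [17], moment matching as in [12], and the maximal agreement coupling [6]. The exponent $1/4$ is that of nonparametric regression with smoothness $1/2$. We show that the information constraint produces exactly this difficulty, and that neither the nonlinear forward-backward coupling nor the space variable adds to it.

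Section 2 fixes the notation. Section 3 defines the algorithms and states the theorems, which are proved in Section 4. Section 5 lists what remains open, and the appendix proves a simulation lemma.

## 2 Preliminaries

**Conventions.** Put $\mathcal H:=L^2(0,T;L^2(\mathcal O))$ and $\mathcal U:=L^2(0,T;L^2(\Gamma))$. For a random element of either space, $|||\cdot|||$ denotes its root mean square norm. We write $\mathbb E_t$ for the conditional expectation given $\mathcal F_t$, and $\mathbb P_t(\omega,\cdot)$ for a regular conditional probability. The orthogonal projection onto the progressively measurable processes is $\mathcal E_{\mathbb F}$, so that $(\mathcal E_{\mathbb F}v)(t)=\mathbb E_tv(t)$ for almost every $t$. On a uniform grid $t_j=j\tau$, $0\le j\le J=T/\tau$, we set
$$
(\mathcal P_\tau v)(t):=\frac1\tau\,\mathbb E_{t_j}\int_{t_j}^{t_{j+1}}v(s)\,ds,\qquad t_j\le t<t_{j+1}.
$$
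The pointwise projection onto $[u_*,u^*]$ is $P$. A *coin of mean $x$* is a $\{\pm1\}$-valued random variable with expectation $x$. Suprema and infima over time and space are essential ones.

**Definitions of $S$ and $K$.** Let $A$ be the Neumann realization of $\Delta-I$. The kernel $k_r$ of $e^{rA}$ is symmetric, strictly positive and continuous on $(0,\infty)\times\overline{\mathcal O}\times\overline{\mathcal O}$, and
$$
k_r(x,y)\le Cr^{-d/2}e^{-c|x-y|^2/r},\qquad 0<r\le2T;\tag{2.1}
$$
see [1] and [8, Chapter 3]. For $g\in L^2(\Gamma)$ define
$$
(b(s)g)(t,x):=\mathbf 1_{t>s}\int_\Gamma k_{t-s}(x,y)g(y)\,dy .
$$
The energy estimate and the trace theorem give $\sup_s\|b(s)\|_{\mathcal L(L^2(\Gamma),\mathcal H)}<\infty$. The solution of (1.2) is $y=Su+G$, where
$$
Su:=\int_0^Tb(s)u(s)\,ds,\qquad G:=\int_0^Tb(s)\sigma(s)\,dW(s)\in L^2(\Omega;\mathcal H).
$$
For $\zeta\in\mathcal H$, let $p=S_1\zeta$ solve $-p'-Ap=\zeta$, $p(T)=0$. Then
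$$
(S^*\zeta)(t)=b(t)^*\zeta=\operatorname{tr}p(t),\qquad \|p'\|_{\mathcal H}+\|Ap\|_{\mathcal H}\le C\|\zeta\|_{\mathcal H}.\tag{2.2}
$$
Finally, put $K:=\nu^{-1}S^*S$. Thus $(Kv)(t)=\int_0^TK(t,s)v(s)\,ds$, where $K(t,s)$ is the integral operator on $\Gamma$ with kernel
$$
\frac1{2\nu}\int_{|t-s|}^{2T-t-s}k_r(x,y)\,dr.\tag{2.3}
$$

**First-order optimality condition.** Put $\xi:=y_d-G$. The unique solution $\bar u$ of (1.1) is characterized by (see [19, Section 2])
$$
\bar u=P(\bar a),\qquad \bar a:=\nu^{-1}\mathcal E_{\mathbb F}S^*(\xi-S\bar u).\tag{2.4}
$$
The optimal state is $\bar y:=S\bar u+G$.

## 3 Sampling algorithms

Let $\mathcal Y_M$ be the set of progressively measurable targets with $|||y_d|||\le M$, each given by a Borel version. All data other than $y_d$ are regarded as known, including $G$, the operators of Section 2 and the kernels $\mathbb P_t$.

An *algorithm with $N$ evaluations* receives the realized scenario $\omega\sim\mathbb P$ and uses a private random element independent of $\omega$. It makes at most $N$ requests and then returns an output. Each request, and the output, is a measurable function of $\omega$, the private element and the earlier answers. We distinguish two kinds of requests:

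- a *path evaluation* chooses any $\omega'\in\Omega$ and receives the whole function $y_d(\cdot,\cdot,\omega')$;
- a *point evaluation* chooses $(t,x,\omega')$ and receives the number $y_d(t,x,\omega')$.

We write $\mathbf E$ for expectation over the private element, and include this expectation in $|||\cdot|||$. An output $\hat u$ is *admissible* if it belongs to $U_{\rm ad}$ for almost every value of the private element. An admissible output is therefore non-anticipative.

In the theorems below, $M_0$ and $c>0$ depend only on $\mathcal O,T,\nu,u_*,u^*$ and $|||G|||$. The constants $C$ and $C_\epsilon$ may also depend on $M$.

**Theorem 3.1.** *Let $N\ge1$.*

*(i) For every $M>0$ there is an algorithm with $N$ point evaluations and an admissible output $\hat u$ such that, for all $y_d\in\mathcal Y_M$,*
$$
|||\bar u-\hat u|||\le CN^{-1/4},\qquad \mathbf E\,\mathcal J(\hat u)-\mathcal J(\bar u)\le CN^{-1/2}.
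$$

*(ii) Let $M\ge M_0$. For every algorithm with $N$ path evaluations there is $y_d\in\mathcal Y_M$ such that*
$$
|||\bar u-\hat u|||\ge cN^{-1/4}.
$$
*If $\hat u$ is admissible, then also $\mathbf E\,\mathcal J(\hat u)-\mathcal J(\bar u)\ge\frac\nu2c^2N^{-1/2}$. These bounds persist, with the same $c$, if any fixed finite number of additional evaluations is allowed before $\omega$ is received.*

**Theorem 3.2.** *Let $N\ge1$.*

*(i) For every $M,\epsilon>0$ there is an algorithm with $N$ point evaluations whose output satisfies $|||\bar y-\hat y|||\le C_\epsilon N^{-1/2+\epsilon}$ for all $y_d\in\mathcal Y_M$.*

*(ii) Let $M\ge M_0$. For every algorithm with $N$ path evaluations there is $y_d\in\mathcal Y_M$ such that*
$$
|||\bar y-\hat y|||\ge cN^{-1/2}\exp\big(c(\ln N)^{1/3}\big).
$$

**Remark 3.3.** Let $M\ge M_0$. By Theorem 3.1(ii), a method with control error $O(\tau^\beta)$ uniformly on $\mathcal Y_M$ needs at least a constant times $\tau^{-4\beta}$ evaluations, however fine its spatial mesh is. Moreover, a method that is trained in advance, and afterwards sees the target only on the realized scenario, cannot converge uniformly on $\mathcal Y_M$. This extends the observation of [19] on regression to all methods of that kind. These statements concern implementations. They do not say that the estimate of [19] is sharp when conditional expectations are exact.

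## 4 Proofs

In this section $C$ and $c$ denote positive constants with the dependence described before Theorem 3.1. In Section 4.2 they may also depend on the number $q$ fixed there.

### 4.1 Preliminary estimates

**Lemma 4.1.** *There are $\kappa_0,\kappa_1>0$, and for every $\alpha>0$ there is $C_\alpha$, such that for all $t,s\in[0,T]$,*
$$
\|K(t,s)g\|_\infty\le\kappa_1\|g\|_\infty,\qquad \|K(t,s)g\|_\infty\le\alpha\|g\|_\infty+C_\alpha\|g\|_1 .
$$
*If $g\ge0$ and $t,s\le T/2$, then $K(t,s)g\ge\kappa_0\|g\|_1$ on $\Gamma$.*

*Proof.* By (2.1), $\int_\Gamma k_r(x,y)\,dy\le Cr^{-1/2}$, which gives the first bound. For the second, split the integral (2.3) at a small $r_0$ and use that $k_r$ is bounded for $r\ge r_0$. If $t,s\le T/2$, the range of integration contains $[T/2,T]$, where $k_r$ has a positive lower bound. ∎

**Lemma 4.2.** *If $u\in U_{\rm ad}$ and $u=P\big(\nu^{-1}\mathcal E_{\mathbb F}S^*(\xi-Su)+\rho\big)$, then $|||u-\bar u|||\le|||\rho|||$.*

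*Proof.* Since $|Pa-Pa'|^2\le(a-a')(Pa-Pa')$ and $u-\bar u$ is adapted, (2.4) gives
$$
|||u-\bar u|||^2\le\mathbb E\langle\rho,u-\bar u\rangle_{\mathcal U}-\nu^{-1}|||S(u-\bar u)|||^2 .
$$
The claim follows from the Cauchy–Schwarz inequality. ∎

For the natural filtration and adapted $\zeta$, the next estimate is derived in [19] from a backward stochastic equation.

**Lemma 4.3.** *For $\zeta\in L^2(\Omega;\mathcal H)$ we have $|||(\mathcal E_{\mathbb F}-\mathcal P_\tau)S^*\zeta|||\le C\tau^{1/2}|||\zeta|||$.*

*Proof.* Let $p=S_1\zeta$, and let $p_\tau$ be its average over each time interval. On $[t_j,t_{j+1})$ the function to be estimated equals
$$
b(t)^*(\mathbb E_t\zeta-\mathbb E_{t_j}\zeta)+\mathbb E_{t_j}\operatorname{tr}(p-p_\tau)(t).
$$
By orthogonality of martingale increments, the squared norm of the first term is at most
$$
C\tau\sum_j|||\mathbb E_{t_{j+1}}\zeta-\mathbb E_{t_j}\zeta|||^2\le C\tau|||\zeta|||^2.
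$$
For the second term, the trace theorem and (2.2) give
$$
\|\operatorname{tr}(p-p_\tau)\|_{\mathcal U}^2\le C\|p-p_\tau\|_{\mathcal H}\|A(p-p_\tau)\|_{\mathcal H}\le C\tau\|\zeta\|_{\mathcal H}^2 .\qquad∎
$$

**Lemma 4.4.** *There is a random element $\Lambda(t,\zeta)$ of $L^2(\Gamma)$, computed from one point value of $\zeta\in\mathcal H$, such that*
$$
\mathbf E\Lambda(t,\zeta)=(S^*\zeta)(t)\ \text{ for a.e. }t,\qquad\int_0^T\mathbf E\|\Lambda(t,\zeta)\|_{L^2(\Gamma)}^2\,dt\le C\|\zeta\|_{\mathcal H}^2 .
$$

*Proof.* Extend $\zeta$ by zero beyond $T$. Since $d\le3$, (2.1) gives
$$
\Theta(r):=\int_{\mathcal O}\|k_r(\cdot,y)\|_{L^2(\Gamma)}^2\,dy=\int_\Gamma k_{2r}(x,x)\,dx\le Cr^{-3/2},\qquad 0<r\le T.
$$
Draw $r\in(0,T)$ with density $\pi(r)=r^{-3/4}/(4T^{1/4})$. Then draw $y\in\mathcal O$ with density $\|k_r(\cdot,y)\|^2_{L^2(\Gamma)}/\Theta(r)$, and set
$$
\Lambda(t,\zeta):=\frac{\Theta(r)\,k_r(\cdot,y)}{\pi(r)\,\|k_r(\cdot,y)\|_{L^2(\Gamma)}^2}\,\zeta(t+r,y).
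$$
Its second moment is
$$
\int_0^T\frac{\Theta(r)}{\pi(r)}\|\zeta(t+r)\|_{L^2(\mathcal O)}^2\,dr\le C\int_0^Tr^{-3/4}\|\zeta(t+r)\|_{L^2(\mathcal O)}^2\,dr,
$$
and integration in $t$ gives the bound. Its mean is $\iint k_r(\cdot,y)\zeta(t+r,y)\,dy\,dr=(S^*\zeta)(t)$. ∎

We use Le Cam's two-point bound in the following form.

**Lemma 4.5.** *A randomized procedure adaptively requests a bounded number of independent coins and returns an element $\hat a$ of a Hilbert space. Suppose that the means of the coins lie in $[-\frac12,\frac12]$ under each of two hypotheses $0$ and $1$. Let $\Delta$ be the expectation, under hypothesis $0$, of the sum over the requested coins of the squared difference of their two means. Then, for any $a_0,a_1$,*
$$
\tfrac12\mathbb E^{(0)}\|\hat a-a_0\|^2+\tfrac12\mathbb E^{(1)}\|\hat a-a_1\|^2\ge\tfrac18\|a_0-a_1\|^2(1-\Delta).
$$

*Proof.* Let $V$ be the total variation distance between the two laws of the observations. The left side is at least $\frac14\|a_0-a_1\|^2(1-V)$, and $1-V\ge\frac12(1-V^2)$. The relative entropy of two coins with means $x,x'\in[-\frac12,\frac12]$ is at most $2(x-x')^2$. The chain rule and Pinsker's inequality therefore give $V^2\le\Delta$. ∎

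### 4.2 Approximation of $S\bar u$

**Lemma 4.6.** *Fix $q>4$. For each $n\ge0$ there is a randomized procedure with output $Y_n(\omega)\in\mathcal H$ such that*
$$
|||Y_n-S\bar u|||\le C2^{-n}\qquad\text{for all }y_d\in\mathcal Y_M.
$$
*Its number of point evaluations depends only on the private randomness and has mean at most $q^n$.*

*Proof.* *Step 1. A feedback representation.* Take a grid $t_j=j\tau$, and let $b_j$ be the average of $b$ over $[t_j,t_{j+1}]$. For $z\in\mathcal H$ define $V_J(z):=\frac12\|z-\xi\|_{\mathcal H}^2$ and
$$
V_j(z):=\min_{u_*\le g\le u^*}\Big\{\frac{\nu\tau}2\|g\|_{L^2(\Gamma)}^2+(\mathbb E_{t_j}V_{j+1})(z+\tau b_jg)\Big\},
$$
where $\mathbb E_{t_j}$ is integration against $\mathbb P_{t_j}$. Both operations preserve convexity, and both preserve concavity of $V-\frac12\|\cdot\|^2$. Hence every $\nabla V_j$ is $1$-Lipschitz. The minimizer $U^j(z)$ satisfies
$$
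\nabla V_j(z)=(\mathbb E_{t_j}\nabla V_{j+1})\big(z+\tau b_jU^j(z)\big),\qquad U^j(z)=P\big(-\nu^{-1}b_j^*\nabla V_j(z)\big).
$$
In particular, $U^j$ is Lipschitz in $z$, uniformly in $j,\tau,\omega$.

Starting from $z_j=z$, put $z_{i+1}=z_i+\tau b_iU^i(z_i)$ and $X^j(z):=z_J-z$. Then $\|X^j(z)\|\le C$. Backward induction gives $\nabla V_j(z)=\mathbb E_{t_j}[z+X^j(z)-\xi]$, and so
$$
U^j(z)=P\big(\nu^{-1}b_j^*\,\mathbb E_{t_j}[\xi-z-X^j(z)]\big).\tag{4.1}
$$
By continuity, this holds for all $z$ outside one null set of scenarios.

The piecewise constant control $U$ generated from $z_0=0$ satisfies $SU=X^0(0)$ and $U=P(\nu^{-1}\mathcal P_\tau S^*(\xi-SU))$. Lemmas 4.2 and 4.3 yield
$$
|||X^0(0)-S\bar u|||\le C\tau^{1/2}.\tag{4.2}
$$

*Step 2. The recursion.* Put $\varrho:=2\sqrt q\in(4,q)$, and let $n_0\ge1$ be an integer to be chosen. We define random approximations $X^j_n(z,\omega)$ of $X^j$ and $U_m^j(z,\omega)$ of $U^j$. Every call uses fresh private randomness. Set $X_n^j:=0$ for $-1\le n\le n_0$, and $U^j_{-1}:=0$.

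Let $\operatorname{av}_k$ denote the average of $\lceil k\rceil$ independent copies, in each of which $\omega'\sim\mathbb P_{t_j}(\omega,\cdot)$ and $t$ is uniform on $[t_j,t_{j+1}]$. For $m\ge0$ put
$$
U_m^j(z,\omega):=P\Big(\frac1\nu\Big[\operatorname{av}_{4^m}\Lambda(t,\xi(\omega'))-b_j^*z-b_j^*\sum_{l=0}^m\operatorname{av}_{\varrho^{m-l}}(X_l^j-X_{l-1}^j)(z,\omega')\Big]\Big).
$$
For $n>n_0$ put $k:=n-n_0$ and $\hat z_j:=z$, and define
$$
\hat z_{i+1}:=\hat z_i+b_i\sum_{m=0}^k\varrho^{m-k}\sum_{r=1}^{N_{i,m}}(U_m^i-U_{m-1}^i)^{(r)}(\hat z_i,\omega),\qquad X_n^j(z,\omega):=\hat z_J-z .
$$
Here the $N_{i,m}$ are independent Poisson variables with means $\tau\varrho^{k-m}$, and $(r)$ labels independent copies.

The number of evaluations is determined by the Poisson variables. Suppose that each $X_l^j$ with $l\le k$ has mean cost at most $q^l$. Since $\varrho<q$, each $U_m^j$ with $m\le k$ has mean cost at most $Cq^m$. Then $X_n^j$ has mean cost at most
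$$
CT\sum_{m\le k}\varrho^{k-m}q^m\le Cq^{n-n_0}.
$$
We fix $n_0$ so that this is at most $q^n$. The cost bound follows by induction, for every $\tau$.

*Step 3. The error.* For a random map $F(z,\omega)$ that is continuous in $z$, put $\|F\|_*^2:=\mathbb E\sup_z\mathbf E\|F(z,\omega)\|^2$. By Fatou's lemma, the supremum may be taken over a countable dense set. Replacing $\omega$ by $\omega'\sim\mathbb P_{t_j}(\omega,\cdot)$ does not increase this norm, because $\omega'$ also has law $\mathbb P$. We claim that, for suitable $C_*,\lambda\ge1$ and all $\tau\le1/\lambda$,
$$
\|X_n^j-X^j\|_*\le C_*2^{-n}w_j,\qquad w_j:=e^{\lambda(T-t_j)}.\tag{4.3}
$$
For $n\le n_0$ this holds if $C_*$ is large. Let $n>n_0$, and assume (4.3) up to level $k=n-n_0$. Put
$$
v_i:=\frac1\tau\int_{t_i}^{t_{i+1}}\mathbb E\,\mathbf E\|\Lambda(t,\xi)\|^2\,dt,
$$
so that $\tau\sum_iv_i\le C$ by Lemma 4.4. Compare the definition of $U_m^i$ with (4.1), and separate bias and variance. Since $\varrho>4$, for $0\le m\le k$ we get
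$$
\|U_m^i-U^i\|_*^2\le C\Big(4^{-m}v_i+C_*^2w_i^2\sum_{l=0}^m\varrho^{l-m}4^{-l}\Big)\le C4^{-m}(v_i+C_*^2w_i^2).\tag{4.4}
$$
The final bound also holds for $m=-1$, because $U^i$ is bounded.

Now fix $z$ and $\omega$. Given the earlier steps, $\hat z_{i+1}-\hat z_i$ has mean $\tau b_i(\mathbf EU_k^i)(\hat z_i,\omega)$. By the variance formula for compound Poisson sums, its variance is at most
$$
C\tau\sum_{m=0}^k\varrho^{m-k}\sup_{z'}\mathbf E\|(U_m^i-U_{m-1}^i)(z',\omega)\|^2 .
$$
Thus the increment of $\hat z_i-z_i$ is the sum of three terms: the Lipschitz term $\tau b_i(U^i(\hat z_i)-U^i(z_i))$, the bias $\tau b_i(\mathbf EU_k^i-U^i)(\hat z_i)$, and a martingale difference. Apply the discrete Gronwall inequality, take the supremum over $z$, and integrate in $\omega$. By (4.4),
$$
\|X_n^j-X^j\|_*^2\le C4^{-k}\,\tau\sum_{i\ge j}(v_i+C_*^2w_i^2)\le C_14^{n_0-n}\big(1+C_*^2w_j^2(\tau+\lambda^{-1})\big),
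$$
where $C_1\ge1$ is independent of $C_*,\lambda,\tau,n$. Choosing $\lambda=4^{n_0+1}C_1$ and $C_*^2\ge2\cdot4^{n_0}C_1$ proves (4.3).

Finally, take $\tau\le\min\{\lambda^{-1},4^{-n}\}$ and $Y_n:=X_n^0(0,\cdot)$. The lemma follows from (4.2) and (4.3). ∎

**Remark 4.7.** Without constraints, Step 1 gives $\nabla V_j(z)=B_j(z-\mathbb E_{t_j}\xi)$ with deterministic operators $0\le B_j\le I$. Hence $X^0(0)=\tau\sum_j\Phi_j\mathbb E_{t_j}\xi$ with deterministic, uniformly bounded $\Phi_j$. Average $N$ copies of $T\Phi_j\xi(\omega')$, with $j$ uniform and $\omega'\sim\mathbb P_{t_j}(\omega,\cdot)$. For $\tau\le1/N$ this gives the state with error $CN^{-1/2}$ from $N$ path evaluations. The loss in Theorem 3.2(ii) is therefore due to the constraints.

### 4.3 A family of targets

With the constants of Lemma 4.1, put
$$
\alpha:=\kappa_0|\Gamma|/64,\qquad R:=\max\{e^{T/2},\,4+8C_\alpha/\kappa_0\},\qquad B:=u^*-u_* .
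$$
Fix $0<T_*\le T/4$ so small that
$$
\vartheta:=3\kappa_1T_*\le\min\Big\{\frac1{8R},\ \frac{\kappa_0|\Gamma|}{32\kappa_1R}\Big\}.\tag{4.5}
$$

We need two continuous functions of time. Given $u_\circ\in[u_*,u^*]$, let $g$ equal $u_\circ$ on $[0,3T_*/2]$, equal $u_*-B(1+\kappa_1T)$ on $[2T_*,T-T_*]$, vanish at $T$, and be affine on the two remaining intervals. Let $\varphi$ equal $e^{t-T/2}$ on $[0,T/2]$, vanish on $[3T/4,T]$, and be affine in between. Regarded as spatially constant functions, they satisfy $S^*(g-g')=g$ and $S^*(\varphi-\varphi')=\varphi$.

A *model* consists of $u_\circ$ and the following objects:

- a Markov chain $x_0,\dots,x_D$ with finite state spaces and deterministic $x_0$;
- a coin $\mathsf c$ whose conditional mean given the chain is a function $\psi(x_D)$;
- a number $0<\gamma\le B$;
- a deterministic $\zeta\in\mathcal H$ such that $f:=\nu^{-1}S^*\zeta$ is bounded and vanishes on $[T_*,T]$.

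Put $\delta:=T_*/D$, $T_j:=j\delta$ for $0\le j\le D$, $T_{D+1}:=2T_*$, and $I_j:=[T_j,T_{j+1})$. The value $x_j$ is revealed at time $T_j$, and $\mathsf c$ at time $T_{D+1}$. Define
$$
\xi:=SP(g)+\nu(g-g')+\zeta+\nu\gamma\,\mathsf c\,(\varphi-\varphi').\tag{4.6}
$$
This is adapted, since $\varphi-\varphi'$ vanishes before $T/2$. For $u=P(g)+v$ we have
$$
\nu^{-1}S^*(\xi-Su)=g+f+\gamma\mathsf c\varphi-Kv.\tag{4.7}
$$

Let $E:=[0,2T_*)\cup[T-T_*,T]$ and $\Pi_t(a):=P(g(t)+a)-P(g(t))$. Consider the equation
$$
v(t)=\Pi_t\Big(f(t)+\mathbb E\big[\gamma\mathsf c\varphi(t)-(Kv)(t)\,\big|\,x_i:\ i\le D,\ T_i\le t\big]\Big),\quad t\in E,\tag{4.8}
$$
with $v(t)=0$ for $t\notin E$. Since $|E|=3T_*$, the right side is a $\vartheta$-contraction in the supremum norm. Thus (4.8) has a unique bounded solution, and $|v|\le B$.

We can also solve (4.8) on $[T_j,T]$ only, with $x_j=x$ and with a prescribed bounded past $w$ inserted in $Kv$. Denote this solution, extended by zero to $[0,T_j)$, by $v^{j,x,w}$. For $j=D+1$ we put $x_{D+1}:=x_D$, and note that $v^{D+1,x,0}=0$. By uniqueness and the Markov property, the continuation of a solution after a later date is again a solution of this form. Suppose that the past is changed by $\tilde w$ and the remaining forcing is changed by at most $\varepsilon$ pointwise. By contraction, the solution then changes pointwise by at most
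$$
2\Big(\varepsilon+\kappa_1\int\|\tilde w(s)\|_\infty\,ds\Big).\tag{4.9}
$$

We now realize a model on the given filtered space. Let $n\ge2$. For $1\le j\le D+1$, quantize the increment $\beta_0(T_j)-\beta_0(T_j-\delta/n)$ into $n$ equally likely cells, and call the resulting label $i_j(\omega)$. The labels select a path in the $n$-ary tree of depth $D+1$.

A *table* assigns values to this tree at random, independently of $\omega$. The root has the value $x_0$. Given the values at depth $j-1$, the nodes at depth $j\le D$ receive independent values from the transition law of the chain. The leaves receive independent coins, with mean $\psi$ of the parent's value.

For a fixed table, read $x_0,\dots,x_D,\mathsf c$ along the path of $\omega$, and set
$$
y_d:=G+\xi,\qquad\tilde u:=P(g)+v\in U_{\rm ad}.
$$
A path evaluation of this target reveals exactly one leaf coin. In both models below $\|\zeta\|_{\mathcal H}\le C$, so all these targets lie in one ball $\mathcal Y_{M_0}$.

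**Lemma 4.8.** *The average of $|||\bar u-\tilde u|||^2$ over the table is at most $C/n$.*

*Proof.* We estimate the residual $\rho$ in Lemma 4.2, using (4.7). Put $\Phi:=\gamma\mathsf c\varphi-Kv$, so that $|\Phi|\le B(1+\kappa_1T)$.

On $[2T_*,T-T_*)$ we have $P(g+\Phi)=u_*=\tilde u$. On $[T-T_*,T]$ we have $\varphi=0$, and $\Phi(t)$ is determined by the chain. So we may take $\rho=0$ after $2T_*$.

On $I_j$, take for $\rho(t)$ the conditional expectation in (4.8) minus $\mathbb E_t\Phi(t)$. If $t<T_{j+1}-\delta/n$, the later labels are uniform and independent of $\mathcal F_t$. Hence $\mathbb E_t\Phi(t)$ is an average of $n$ bounded terms, one for each child of the current node. Given the table along the path to that node, these terms are independent, and their common mean is the conditional expectation in (4.8). The mean square of $\rho(t)$ is therefore at most $C/n$. The remaining times have total length at most $2T_*/n$, and $\rho$ is bounded there. ∎

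Consequently, it suffices to bound from below the mean square error in estimating $\tilde u$, or $S\tilde u$, averaged over the table and uniformly for large $n$. Lemma 4.8 transfers such a bound to $\bar u$, or $\bar y$, and at least one table attains the average.

### 4.4 Proof of Theorem 3.1

*Step 1. The algorithm.* Let $Y(\omega)\in\mathcal H$ be the output of a randomized procedure, and let $k\ge1$. Divide $[0,T]$ into $k$ equal intervals. On the interval starting at $t_j$, let $\mathcal M_kY$ be the average of $k$ independent copies of $(S^*Y(\omega'))(t)$, where $t$ is uniform on that interval and $\omega'\sim\mathbb P_{t_j}(\omega,\cdot)$. For $Y=\xi$, use $\Lambda(t,\xi(\omega'))$ instead.

We generate $\omega'$ as an $\mathcal F_{t_j}$-measurable function of $\omega$ and a private uniform variable, so $\mathcal M_kY$ is adapted. It uses $k^2$ calls of $Y$ and has mean $\mathcal P_{T/k}S^*\mathbf EY$. Lemmas 4.3 and 4.4 give
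$$
|||\mathcal M_kY-\mathcal E_{\mathbb F}S^*\mathbf EY|||\le Ck^{-1/2}|||Y||| .\tag{4.10}
$$

Take $Y_l$ from Lemma 4.6 with $q=8$, and put $Y_{-1}:=0$. Then $|||Y_l-Y_{l-1}|||\le C2^{-l}$. With $k_l:=\lceil4^m3^{-l}\rceil$, define
$$
\hat a:=\frac1\nu\Big(\mathcal M_{k_0}\xi-\sum_{l=0}^m\mathcal M_{k_l}(Y_l-Y_{l-1})\Big),\qquad\hat u:=P(\hat a).
$$
Thus the expensive corrections are both sampled less often and updated less often. By (2.4) and (4.10),
$$
|||\hat u-\bar u|||\le|||\hat a-\bar a|||\le C2^{-m}\Big(1+\sum_{l\ge0}(\sqrt3/2)^l\Big)\le C2^{-m}.
$$
The mean number of point evaluations is at most
$$
k_0^2+2\sum_{l=0}^mk_l^2\,8^l\le C16^m\sum_{l\ge0}(8/9)^l\le C16^m .
$$

This number depends only on the private element. Condition that element on the event that the number is at most twice its mean. This at most doubles the mean square errors and makes the cost bound deterministic. Choosing the largest $m$ allowed by the budget gives $|||\hat a-\bar a|||\le CN^{-1/4}$. If no $m$ is allowed, take $\hat a=0$.

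For the cost functional, expansion at $\bar u$ gives, for any $\hat u\in U_{\rm ad}$,
$$
\mathcal J(\hat u)-\mathcal J(\bar u)=\nu\,\mathbb E\langle\bar u-\bar a,\hat u-\bar u\rangle_{\mathcal U}+\tfrac12\mathbb E\|S(\hat u-\bar u)\|_{\mathcal H}^2+\tfrac\nu2\mathbb E\|\hat u-\bar u\|_{\mathcal U}^2 .\tag{4.11}
$$
For $\hat u=P(\hat a)$ we have $\langle\hat u-\hat a,\bar u-\hat u\rangle_{\mathcal U}\ge0$, so the first term is at most $\nu\mathbb E\|\hat a-\bar a\|_{\mathcal U}^2$. This proves (i). The first term is always nonnegative, so the second bound in (ii) follows from the first.

*Step 2. A model for the lower bound.* Take
$$
u_\circ=\frac{u_*+u^*}2,\quad\zeta=0,\quad\gamma=\frac B4,\quad\psi=\frac12\sin,\quad D=2\lceil\sqrt N\,\rceil,\quad\eta=\frac1{4\sqrt D}.
$$
Let the chain be the symmetric random walk from $0$ with steps $\pm\eta$. By (4.8), $\|v\|_\infty\le\gamma/2+\vartheta\|v\|_\infty$. Hence the argument of $\Pi_t$ has modulus at most $\gamma$, and $\Pi_t$ leaves it unchanged for $t<T_*$.

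Fix $1\le j<D$ and a history up to $j-1$ with $|x_{j-1}|\le1$. Let $v^\pm$ be the continuations for $x_j=x_{j-1}\pm\eta$, coupled by using the same later steps. They have the same past, and their forcings differ by at most $\gamma\eta$. Thus $|v^+-v^-|\le2\gamma\eta$ by (4.9). On $I_j$ the difference of the forcings is
$$
\gamma\varphi(t)(\cos\eta)^{D-j}\cos x_{j-1}\sin\eta\ge\tfrac12e^{-T/2}\gamma\eta .
$$
By (4.5), it follows that
$$
v^+-v^-\ge\big(\tfrac12e^{-T/2}-2\vartheta\big)\gamma\eta\ge\tfrac14e^{-T/2}\gamma\eta\qquad\text{on }I_j\times\Gamma.\tag{4.12}
$$

*Step 3. Assouad's argument.* Let $x_0,\dots,x_D$ be the values of the table on the path of $\omega$, and put
$$
\mathcal I:=\{j\text{ odd}:\ x_{j+1}=x_{j-1},\ |x_{j-1}|\le1\}.
$$
Chebyshev's inequality gives $\mathbb E|\mathcal I|\ge15D/64$.

Condition on $\omega$, on the set $\mathcal I$, on the values $x_j$ with $j\notin\mathcal I$, and on the random walk steps of the table on all edges off this path. The signs $s_j:=(x_j-x_{j-1})/\eta$, $j\in\mathcal I$, are then independent and uniform. Given these signs, the leaf coins are independent, with means in $[-\frac12,\frac12]$.

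Changing $s_j$ affects only the leaves whose path separates from that of $\omega$ at the node of depth $j$. It changes their means by at most $\eta$. Let $N_j$ be the number of these leaves that the algorithm evaluates. Apply Lemma 4.5 in $L^2(I_j\times\Gamma)$ to each pair of sign vectors that differ only at $j$, and use (4.12). Summing over $j\in\mathcal I$ and averaging over all variables, we find that the mean square error in estimating $\tilde u$ is at least
$$
c\,\delta\eta^2\Big(\mathbb E|\mathcal I|-\eta^2\,\mathbb E\sum_{j\in\mathcal I}N_j\Big).
$$

Every leaf counted in this sum is counted once and has first label $i_1(\omega)$. If $N'$ additional evaluations are made before $\omega$ is received, each has this label with probability $1/n$. Hence $\mathbb E\sum N_j\le N+N'/n\le2N$ for large $n$. Since $2N\eta^2\le D/32$, the mean square error is at least
$$
c\,\delta\eta^2D\ge c/D\ge cN^{-1/2}.
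$$
Lemma 4.8 now gives (ii). ∎

### 4.5 Proof of Theorem 3.2

For (i), take $\hat y=Y_n+G$ in Lemma 4.6 with $q$ close to $4$, and condition the private element as in Section 4.4.

For (ii), we build a model in which the control rests on its lower bound. Each of $D$ stages multiplies a hidden signal by about $\sqrt L/D$, while the information per evaluation grows by only a constant factor.

*Step 1. The chain.* Put $H:=8R^2$. Let $Z^-$ be uniform on $\{\pm1\}$. Let $Z^+$ take each of the values $\pm H$ with probability $1/(2H^2)$, and vanish otherwise. Both variables are symmetric with variance one.

Let $D,L\ge1$ be integers with $2LH^24^{-L}\le1$. For $1\le j\le D$ put
$$
\mathcal L_j:=\{l\in\mathbb N:\ (2(D-j)+1)L<l\le(2(D-j)+2)L\},\qquad m_l:=L4^l+1 .
$$
Given $x_{j-1}=x$, let $x_j=0$ with probability $1/2$. Otherwise, choose $l\in\mathcal L_j$ uniformly, let $\mathsf b\in\{+,-\}$ be the majority sign of $m_l$ independent coins of mean $x$, and set $x_j:=2^{-l}Z^{\mathsf b}$. The state spaces are
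$$
\mathcal X_j:=\{0,\pm2^{-l},\pm H2^{-l}:l\in\mathcal L_j\},\qquad\mathcal X_0:=\{0,\pm\theta\},\qquad0<\theta\le2^{-(2D+1)L}.
$$
All states lie in $[-1,1]$, every transition law is symmetric, and $m_lx^2\le1$ for $x\in\mathcal X_{j-1}$ and $l\in\mathcal L_j$.

Let $\mu_l(x)$ be the mean of the majority sign. With $m=m_l$,
$$
\mu_l'(x)=m\binom{m-1}{(m-1)/2}2^{1-m}(1-x^2)^{(m-1)/2}.
$$
Hence $\mu_l$ is odd, is concave on $[0,1]$, and satisfies
$$
\mu_l(x)\ge\tfrac14\sqrt{m_l}\,x\ge\tfrac14\sqrt L\,2^lx\qquad\text{for }0\le x\le m_l^{-1/2}.\tag{4.13}
$$
We take $u_\circ=u_*$, $\psi(x)=x$ and $\gamma=BD^{-2}$. It remains to choose $\zeta$.

*Step 2. Centering each stage at the constraint.* For $0\le j\le D$ and $x\in\mathcal X_j$, let $w_j(x)$ be the deterministic restriction of $v^{j,x,0}$ to $I_j$, extended by zero. Define
$$
z_j(x):=\mathbb Ev^{j,x,0}-\mathbb E[v^{j+1,x_{j+1},0}\mid x_j=x],\qquad\rho_j(x):=Kz_j(x).
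$$
On $I_j$ we have $z_j(x)=w_j(x)$. At later times $z_j(x)$ is supported in $E$ and, by (4.9), is bounded by $2\kappa_1|I_j|\,\|w_j(x)\|_\infty$. Therefore
$$
\|\rho_j(x)-Kw_j(x)\|_\infty\le2\vartheta\kappa_1|I_j|\,\|w_j(x)\|_\infty,\qquad\|\rho_j(x)\|_\infty\le\vartheta\|w_j(x)\|_\infty .\tag{4.14}
$$

For $1\le j\le D$ put $\bar z_j:=\mathbb E[z_j(x_j)\mid x_{j-1}=0]$ and $\bar\rho_j:=K\bar z_j$. Define $h_D(x):=\gamma\varphi x$ and
$$
h_{j-1}(x):=\bar\rho_j-\mathbb E[\rho_j(x_j)\mid x_{j-1}=x]=\frac1{4L}\sum_{l\in\mathcal L_j}\mu_l(x)\Delta_l,\tag{4.15}
$$
where $\Delta_l:=\mathbb E\rho_j(2^{-l}Z^-)-\mathbb E\rho_j(2^{-l}Z^+)$. Each $h_j$ is odd in $x$.

Let $\chi_j$ be the continuous function that equals one on $[0,T_j-\delta/2]$, vanishes on $[T_j,T]$, and is affine in between. We choose
$$
\zeta:=\sum_{j=1}^D\big(\chi_jS\bar z_j-\chi_j'S_1S\bar z_j\big),\qquad\text{so that}\qquad f=\sum_{j=1}^D\chi_j\bar\rho_j .\tag{4.16}
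$$
This is a definition by backward recursion. Indeed, $\bar z_j$ depends only on $f$ restricted to $[T_j,T]$, which involves only the $\bar\rho_i$ with $i>j$.

Telescoping gives $\mathbb Ev^{j,x,0}=\sum_{i\ge j}\mathbb E[z_i(x_i)\mid x_j=x]$. Since the transition laws are symmetric, $\mathbb E[h_i(x_i)\mid x_j]=0$ for $i>j$. Equation (4.8) on $I_j$ therefore becomes
$$
w_j(x)=\min\big\{(h_j(x)-\rho_j(x)-o_j)^+,\,B\big\},\tag{4.17}
$$
where $o_j:=(1-\chi_{j+1})\bar\rho_{j+1}$ for $j<D$, and $o_D:=u_*-g$. Each $o_j$ vanishes on the first half of $I_j$.

*Step 3. Propagation of the signal.* In this step, suprema and infima are taken over $\Sigma:=(0,2T_*)\times\Gamma$. Put
$$
a_j:=\gamma e^{-T/2}\Big(\frac{\kappa_0|\Gamma|\,\delta\sqrt L}{512}\Big)^{D-j}.
$$
We prove by backward induction that $o_j\ge0$ on $I_j$ and that, for positive $x\in\mathcal X_j$,
$$
\inf h_j(x)\ge a_jx,\qquad\sup h_j(x)\le\min\{R\inf h_j(x),\gamma\},\qquad h_j(Hx)\le Hh_j(x)\ \text{ on }\Sigma.\tag{4.18}
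$$
The last inequality is required only for $j\ge1$ and $x=2^{-l}$, $l\in\mathcal L_j$. For $j=D$ these statements are immediate. Assume them for $j$.

If $x\le0$, then $h_j(x)\le0$. By (4.14) and (4.17), $\|w_j(x)\|_\infty\le\vartheta\|w_j(x)\|_\infty$, so $w_j(x)=0$ and $\rho_j(x)=0$.

Let $x>0$, and write $w=w_j(x)$ and $\underline h=\inf h_j(x)$. The same two relations give
$$
\|w\|_\infty\le2\sup h_j(x)\le2R\underline h,\qquad\|\rho_j(x)\|_\infty\le\underline h/4 .
$$
Hence
$$
w\ge\underline h/2\qquad\text{on the first half of }I_j .\tag{4.19}
$$
Let $\mathsf w$ be the integral of $w$ over $I_j\times\Gamma$. Then
$$
\tfrac14|\Gamma||I_j|\underline h\le\mathsf w\le2R|\Gamma||I_j|\underline h,\qquad|I_j|\,\|w\|_\infty\le8R\,\mathsf w/|\Gamma| .
$$
By (4.5) and (4.14), $\|\rho_j(x)-Kw\|_\infty\le\kappa_0\mathsf w/2$. Lemma 4.1 and the choice of $\alpha$ and $R$ now give, on $\Sigma$,
$$
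\frac{\kappa_0}2\mathsf w\le\rho_j(x)\le\Big(\frac{8\alpha R}{|\Gamma|}+C_\alpha+\frac{\kappa_0}2\Big)\mathsf w\le\frac{R\kappa_0}4\mathsf w .
$$
Thus
$$
\sup\rho_j(x)\le\frac R2\inf\rho_j(x),\qquad\frac18\le\frac{\rho_j(x)}{\kappa_0|\Gamma||I_j|\inf h_j(x)}\le\frac{R^2}2\quad\text{on }\Sigma.\tag{4.20}
$$

Now let $j\ge1$. We have shown that $\bar\rho_j\ge0$ on $\Sigma$, and hence $o_{j-1}\ge0$. For $r=2^{-l}$ with $l\in\mathcal L_j$, (4.18) and (4.20) give $\rho_j(Hr)\le4R^2H\rho_j(r)$. Since $\Delta_l=\frac12\big(\rho_j(r)-H^{-2}\rho_j(Hr)\big)$ and $H=8R^2$, we obtain
$$
\tfrac14\rho_j(r)\le\Delta_l\le\tfrac12\rho_j(r)\quad\text{on }\Sigma.
$$
In particular, $\sup\Delta_l\le\min\{R\inf\Delta_l,\gamma\}$. By (4.15), this proves the second inequality of (4.18) for $j-1$. The third follows from the concavity of $\mu_l$. For the first, (4.13), (4.20) and $|I_j|\ge\delta$ give
$$
\inf h_{j-1}(x)\ge\frac1{4L}\sum_{l\in\mathcal L_j}\frac{\sqrt L\,2^lx}4\cdot\frac{\kappa_0|\Gamma|\,\delta\,a_j2^{-l}}{32}=a_{j-1}x .
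$$
This completes the induction. We have also found $\|z_j(x)\|_\infty\le2\gamma$, so (4.16) gives $\|\zeta\|_{\mathcal H}\le CD^2\gamma\le C$, as required in Section 4.3.

*Step 4. The information about $x_0$.* A *procedure of level $j$* is a randomized procedure that adaptively requests a bounded number of coins from nodes of depth $j$. Given the values of the nodes, these coins are independent, and each has the value of its node as its mean. The procedure has no other access to the table. Any algorithm with $N$ path evaluations is a procedure of level $D$ with at most $N$ requests, if we count $\omega$ as part of its randomness.

Given a procedure of level $j\ge1$, replace each node of depth $j$ by the simulator of Lemma A.1, supplied with fresh coins from its parent. The result is a procedure of level $j-1$. Its definition does not depend on $x_0$, and its output has the same law as before.

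To bound its cost, fix one node of depth $j$. Condition on the values at depth $j-1$, on the randomness of the original procedure, and on the coin sequences of all other nodes of depth $j$. The number of requests to the fixed node is then a bounded stopping time of its own sequence. Applying Lemma A.1 and summing over the nodes shows that the expected number of requests grows by at most the factor $C_2$.

After $D$ such steps, we obtain a procedure that uses on average at most $C_2^DN$ independent coins of mean $x_0$.

*Step 5. Conclusion.* Compare $x_0=0$ with
$$
x_0=\theta:=\tfrac12(C_2^DN)^{-1/2},\qquad\text{and take}\qquad L:=\Big\lfloor\frac{\log_2N}{6D}\Big\rfloor .
$$
Then $\theta\le2^{-(2D+1)L}$, and $\zeta$ is the same in both cases. On $I_0$ the two controls $\tilde u$ are deterministic and differ by $w_0(\theta)\ge0$. By (4.19), for $\delta/2\le t\le\delta$,
$$
\int_{\mathcal O}(Sw_0(\theta))(t)\,dx=\int_0^te^{s-t}\int_\Gamma w_0(\theta)(s)\,dy\,ds\ge c\,\delta a_0\theta .
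$$
So the restrictions of the two states $S\tilde u$ to $I_0$ are deterministic and lie at distance at least $c\delta^{3/2}a_0\theta$ in $L^2(I_0\times\mathcal O)$.

By Step 4, Lemma 4.5 applies with $\Delta\le\theta^2C_2^DN=1/4$. For one of the two values of $x_0$, the root mean square error is therefore at least
$$
c\,\delta^{3/2}a_0\theta\ge cN^{-1/2}\Big(\frac{c_1\ln N}{D^3}\Big)^{D/2},
$$
where $c_1>0$ is a constant and fixed powers of $D$ have been absorbed into $c_1^{D/2}$.

Choose $D:=\lfloor(c_1e^{-2}\ln N)^{1/3}\rfloor$. For all $N$ beyond a fixed $N_0$ we have $D,L\ge1$ and $2LH^24^{-L}\le1$, and the last bound is at least $cN^{-1/2}e^D$. Lemma 4.8 gives (ii) for $N\ge N_0$. For smaller $N$ it follows by decreasing $c$, since an algorithm with $N$ evaluations is also one with $N_0$ evaluations. ∎

## 5 Conclusion

For square integrable targets in a sufficiently large ball and a general filtration, the optimal control of (1.1) can be computed from $N$ evaluations of the target with error of order $N^{-1/4}$, and no better in the worst case. The smallest worst-case excess cost of an admissible control has order $N^{-1/2}$. Whole trajectories of the target give no better order than point values. For the state the optimal exponent is $1/2$, but the constraints force a superlogarithmic loss.

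Two questions remain open here. The bounds of Theorem 3.2 do not determine the exact size of this loss. We have also treated the deterministic heat operators as exact, so the arithmetic cost of a finite element version of the algorithm has still to be analyzed.

## Appendix A. A simulation result

**Lemma A.1.** *Draw $x_j$ from the transition law of Section 4.5 with $x_{j-1}=x$, and then draw a sequence of independent coins of mean $x_j$. There is a simulator, not depending on $x$, that produces this sequence term by term from a bounded number of independent coins of mean $x$. For every bounded stopping time $\mathsf t$ of the produced sequence, the expected number of input coins used for the first $\mathsf t$ terms is at most $C_2\mathbb E\mathsf t$. The constant $C_2\ge1$ depends only on $H$.*

*Proof.* *Step 1. The simulator.* With probability $1/2$ it produces fair coins. Otherwise it chooses $l\in\mathcal L_j$ uniformly and postpones the computation of the majority sign $\mathsf b$ as follows.

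For a finite word $h$, let $Q_l^\pm(h)$ be the probability that a sequence of coins of common mean $2^{-l}Z^\pm$ begins with $h$. Put
$$
a:=\min\{Q_l^+,Q_l^-\},\qquad d^\pm:=Q_l^\pm-a,
$$
and note that $\sum_{\mathsf e=\pm1}a(h\mathsf e)\le a(h)$. Suppose that $h$ has been produced and $\mathsf b$ has not been computed. The simulator produces $\mathsf e$ with probability $a(h\mathsf e)/a(h)$. With the remaining probability, it computes $\mathsf b$ from $m_l$ input coins. From then on, including the present step, it extends the current word $h$ by $\mathsf e$ with probability proportional to $d^{\mathsf b}(h\mathsf e)$.

Given $\mathsf b$, the word $h$ is produced without computing $\mathsf b$ with probability $a(h)$, and after computing it with probability $d^{\mathsf b}(h)$. This follows by induction from
$$
d^{\mathsf b}(h)+a(h)-\sum_{\mathsf e}a(h\mathsf e)=\sum_{\mathsf e}d^{\mathsf b}(h\mathsf e).
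$$
Hence the output has the required law.

Let $\mathbb E^\circ$ refer to fair coins $\mathsf e_1,\mathsf e_2,\dots$, and put $F_{l,k}^\pm:=2^kQ_l^\pm(\mathsf e_1\cdots\mathsf e_k)$. These are nonnegative martingales in $k$. Given $l$, the probability that $\mathsf b$ is computed during the first $\mathsf t$ terms is $\frac12\mathbb E^\circ|F_{l,\mathsf t}^+-F_{l,\mathsf t}^-|$. Moreover, $m_l/(2L)\le4^l$ and $\mathbb E\mathsf t\ge\frac12\mathbb E^\circ\mathsf t$. It therefore suffices to prove
$$
\sum_l4^l\,\mathbb E^\circ|F_{l,\mathsf t}^+-F_{l,\mathsf t}^-|\le C\,\mathbb E^\circ\mathsf t.\tag{A.1}
$$

*Step 2. Proof of (A.1).* Put
$$
\Xi_k:=k+\max_{i\le k}(\mathsf e_1+\dots+\mathsf e_i)^2,\qquad p_k(z):=\prod_{i\le k}(1+z\mathsf e_i).
$$
With $r=2^{-l}$, the variable $F_{l,k}^\pm$ is the expectation of $p_k(rZ^\pm)$ over $Z^\pm$. For complex $z$ we have $|1+z\mathsf e_i|^2\le\exp(2\mathsf e_i\operatorname{Re}z+|z|^2)$, and so
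$$
|p_k(z)|\le\exp\big(|z|\,\Xi_k^{1/2}+|z|^2\Xi_k/2\big).
$$

Suppose that $r^2\Xi_k\le5$. Cauchy's estimate gives $|p_k|\le C$ and $|p_k'''|\le C\Xi_k^{3/2}$ on $[-Hr,Hr]$. Since $Z^+$ and $Z^-$ have the same first two moments, Taylor's formula yields
$$
F_{l,k}^\pm\le C,\qquad|F_{l,k}^+-F_{l,k}^-|\le C(r^2\Xi_k)^{3/2}.\tag{A.2}
$$

Let $\mathsf t_l$ be the first $k$ with $r^2\Xi_k\ge1$. Since $\Xi_{k+1}\le2\Xi_k+3$, (A.2) holds for all $k\le\mathsf t_l$. On $\{\mathsf t<\mathsf t_l\}$ we use its second bound. On $\{\mathsf t\ge\mathsf t_l\}$ we bound the difference by the sum, apply optional stopping at $\mathsf t_l$, and use its first bound. This gives
$$
\mathbb E^\circ|F_{l,\mathsf t}^+-F_{l,\mathsf t}^-|\le C\,\mathbb E^\circ\min\{1,(4^{-l}\Xi_{\mathsf t})^{3/2}\}.
$$
Summing two geometric series shows that $\sum_l4^l\min\{1,(4^{-l}s)^{3/2}\}\le Cs$ for every $s\ge0$. Finally, Doob's inequality gives $\mathbb E^\circ\Xi_{\mathsf t}\le5\,\mathbb E^\circ\mathsf t$. This proves (A.1). ∎

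## References

1. R. F. Bass, P. Hsu. Some potential theory for reflecting Brownian motion in Hölder and Lipschitz domains. *Ann. Probab.* 19 (1991), 486–508.
2. P. Benner, T. Stillfjord, C. Trautwein. A linear implicit Euler method for the finite element discretization of a controlled stochastic heat equation. arXiv:2006.05370.
3. S. Cetin, Y. Chen, D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
4. A. Chaudhary. A numerical method to simulate the stochastic linear-quadratic optimal control problem with control constraint in higher dimensions. arXiv:2412.08553.
5. T. Dunst, A. Prohl. The forward-backward stochastic heat equation: numerical analysis and simulation. *SIAM J. Sci. Comput.* 38 (2016), A2725–A2755.
6. P. A. Ernst, W. S. Kendall, G. O. Roberts, J. S. Rosenthal. MEXIT: maximal un-coupling times for stochastic processes. *Stochastic Process. Appl.* 129 (2019), 355–380.
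7. M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56 (2008), 607–617.
8. P. Gyrya, L. Saloff-Coste. Neumann and Dirichlet heat kernels in inner uniform domains. *Astérisque* 336 (2011).
9. S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15 (1999), 317–341.
10. M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A* 476 (2020), 20190630.
11. G. Lan, Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324.
12. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999), 221–253.
13. A. Prohl, Y. Wang. Numerical methods for optimal control problems with SPDEs. arXiv:2411.11239.
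14. C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63 (2015), 1026–1043.
15. B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
16. Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML 2023; arXiv:2301.04095.
17. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
18. J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.
19. Q. Zhou, B. Li. Numerical analysis of a Neumann boundary control problem with a stochastic parabolic equation. arXiv:2104.09443.
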